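# A SHORT PROOF OF CORRECTED ENDPOINT EXPANSIONS FOR TWO KERNEL DISTRIBUTION FUNCTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almi and Sayah stated bias and variance expansions for two kernel estimators of a distribution function near the right endpoint of its support. We derive both results from one change of variable, after which each estimator requires only three integrals. The published formulas are not all correct: one coefficient, two signs and one bandwidth must be changed, as exact examples show. We prove the corrected theorems under the original assumptions, namely a distribution function twice continuously differentiable near the endpoint and a bounded symmetric probability kernel on $[-1,1]$. We also state the regularity that the formulas presuppose: an absolutely continuous kernel with square integrable derivative for the first estimator, and a transformation twice differentiable at the endpoint for the second.

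2020 *Mathematics Subject Classification.* 62G05, 62G20.

*Key words and phrases.* Kernel distribution estimator, Endpoint, Asymptotic bias, Asymptotic variance, Reflection.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ and density $f$ supported in $[0,1]$. Given a symmetric probability density $k$ on $[-1,1]$, its distribution function $K$ and a bandwidth $h>0$, the estimator of Nadaraya [7] and the associated density estimator are

$$F_n(x)=\frac1n\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right),\qquad f_n(x)=\frac1{nh}\sum_{i=1}^nk\left(\frac{x-X_i}{h}\right).\tag{1.1}$$

For smooth $F$, the bias of $F_n$ at an interior point is $O(h^2)$; see Azzalini [2]. At a boundary point $x=1-ch$, $0\le c<1$, it is

$$-hf(1)\int_{-1}^{-c}K(t)dt+O(h^2).\tag{1.2}$$

Several methods remove the first term of (1.2). Berg and Politis [3] integrate a reflected density estimator. Koláček and Karunamuni [5, 6] reflect transformed data, following the work of Zhang, Karunamuni and Jones [10] on densities. Tenreiro [8, 9] uses boundary kernels. Almi and Sayah [1] study an estimator $\breve F_n$ that subtracts an estimate of the bias, and a reflection transformation estimator $\hat F_n$. Their main results, Theorems 2.1 and 2.2 of [1], give the bias and variance of these two estimators.

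Those results cannot be proved exactly as printed. We prove them, under the same numbers, with four corrections that Section 3 shows to be necessary.

1. The coefficient $\Psi(c)$ in $\breve F_n$ is meant to cancel the bias of order $h$. To do so, its numerator needs an additional term $\alpha k(c)$.
2. In the variance of $\breve F_n$, the constant $\rho(c)$ carries a minus sign.
3. In the bias constant $\Gamma(c)$ of $\hat F_n$, the term $-2c^2$ must be $+2c^2$.
4. The optimal bandwidth of $\hat F_n$ must be replaced by the one in Theorem 2.2 below.

We also state the smoothness of the kernel and of the transformation that [1] uses tacitly, and the conditions and sense in which the bandwidths are optimal.

The proof rests on one observation. For either estimator, *one minus the estimator* involves only the observations within $O(h)$ of the endpoint, and it equals $h$ times a one-sided kernel density estimator. The usual calculation for densities therefore gives its mean and variance together. In [1], the integrals are split, the point of expansion moves between $x$ and $1$, and the two variances are assembled from ten terms expanded separately. None of these steps is needed here.

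The density calculation itself is classical; see Jones [4] for its use at a boundary. The closest earlier result on distribution functions that we know is Theorem 1 of Tenreiro [9]. It treats a whole class of boundary kernels under a moment condition, which corresponds to $m_0=c$ below. Its proof integrates by parts and expands both about $x$ and about the endpoint. It concerns untransformed data and absolutely continuous summands, whereas the summands of $\breve F_n$ have a jump when $k$ is the Epanechnikov kernel. Our lemma expands about the endpoint alone and allows square integrable summands. No result of the papers cited is used in the proofs.

Section 2 contains the assumptions, the lemma and the two theorems. Section 3 gives the exact examples, and Section 4 concludes.

## 2. ASSUMPTIONS AND MAIN RESULTS

Throughout, $c\in[0,1[$ is fixed, $x=1-ch$ and $h\to0$. Derivatives of $F$, $f$ and $g$ at $1$ are left derivatives. As in [1], we assume:

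- $A_1$: $F$ is twice continuously differentiable on a left neighborhood of $1$, endpoint included, and $f=F^{(1)}$ there.
- $A_2$: $k$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.

The further condition $f(1)\ne0$ of [1] is needed only for the bandwidths. The symmetry of $k$ gives

$$1-K(t)=K(-t),\qquad\int_{-c}^cK(t)dt=c,\qquad\int_{-c}^1k(t)dt=K(c)\ge\frac12.\tag{2.1}$$

**Lemma 2.1.** *Assume $A_1$. Let $U_1,\dots,U_n$ be independent nonnegative variables with a common law, independent of $h$ and $n$, that has on some interval $[0,\delta]$ a density*

$$p(v)=f(1)-bv+o(v),\qquad v\downarrow0.$$

*Let $w$ be a square integrable Borel function on $[0,\infty[$ that vanishes on $]2,\infty[$, and put*

$$T_n=1-\frac1n\sum_{i=1}^nw\left(\frac{U_i}h\right),\tag{2.2}$$

$$m_0=\int_0^2w(u)du,\qquad m_1=\int_0^2uw(u)du,\qquad R=\int_0^2w^2(u)du.$$

*Then*

$$E(T_n)-F(x)=hf(1)(c-m_0)+h^2\left(bm_1-\frac{c^2}2f^{(1)}(1)\right)+o(h^2),\tag{2.3}$$

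$$Var(T_n)=\frac{F(x)(1-F(x))}n+\frac hnf(1)(R-c)+O\left(\frac{h^2}n\right).\tag{2.4}$$

*Proof.* Let $q$ be $w$ or $w^2$; both are integrable. Uniformly for $0<u\le2$ we have $p(hu)=f(1)-bhu+o(h)$. Hence, for $2h\le\delta$,

$$E\,q\left(\frac{U_1}h\right)=h\int_0^2q(u)p(hu)du=hf(1)\int_0^2q(u)du-h^2b\int_0^2uq(u)du+o(h^2).\tag{2.5}$$

Taylor's formula at $1$ gives

$$1-F(x)=chf(1)-\frac{c^2h^2}2f^{(1)}(1)+o(h^2).\tag{2.6}$$

Subtracting (2.5) with $q=w$ from (2.6) yields (2.3). Next, (2.5) gives

$$nVar(T_n)=E\,w^2(U_1/h)-\big(E\,w(U_1/h)\big)^2=hf(1)R+O(h^2),$$

and (2.6) gives $F(x)(1-F(x))=chf(1)+O(h^2)$. Subtracting yields (2.4). □

For example, $U_i=1-X_i$ and $w(u)=K(c-u)$ give $T_n=F_n(x)$, and (1.2) follows.

**Remark 2.1.** Suppose $m_0=c$. Let $B$ be the coefficient of $h^2$ in (2.3), and let $V=f(1)(c-R)$. The mean squared error of $T_n$ differs from that of the empirical distribution function at $x$ by

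$$Mse(T_n)-\frac{F(x)(1-F(x))}n=B^2h^4-\frac{Vh}n+o\left(h^4+\frac hn\right).$$

We call $h$ *optimal* if it minimizes $B^2h^4-Vh/n$. When $B\ne0$ and $V>0$, differentiation gives the unique positive minimizer

$$h_{opt}=\left(\frac V{4nB^2}\right)^{1/3}.\tag{2.7}$$

This convention produces the bandwidth $h^*_{opt}$ of [1]. It has to be stated because $x$ moves with $h$: for fixed $c$, the leading part of the whole Mse is $B^2h^4+f(1)Rh/n$, which increases with $h$.

### 2.1. The estimator with bias subtraction

For a constant $\alpha>0$, the first estimator of [1] is

$$\breve F_n(x)=F_n(x)+h\Psi(c)f_n(x)+h^2\alpha f_n^{(1)}(x)=\frac1n\sum_{i=1}^n(K+\ell)\left(\frac{x-X_i}h\right),\tag{2.8}$$

where $\ell=\Psi(c)k+\alpha k^{(1)}$. The estimator contains $k^{(1)}$, and its variance contains the integral of $(k^{(1)})^2$. We make this requirement precise:

- $A_3$: $k$ is absolutely continuous on $\mathbb R$, and $k^{(1)}$ is square integrable.

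We set $k^{(1)}=0$ where the derivative does not exist. The Epanechnikov kernel used in [1] satisfies $A_3$.

In [1], $\Psi(c)$ is specified by requiring the bias of order $h$ to vanish. The value that achieves this is

$$\Psi(c)=\frac1{K(c)}\left(\int_{-1}^{-c}K(t)dt+\alpha k(c)\right).\tag{2.9}$$

**Theorem 2.1.** *Assume $A_1$, $A_2$ and $A_3$, and let $\Psi(c)$ be given by (2.9). At $x=1-ch$,*

$$Bias(\breve F_n(x))=h^2f^{(1)}(1)\phi(c)+o(h^2),\tag{2.10}$$

$$Var(\breve F_n(x))=\frac{F(x)(1-F(x))}n-\frac hnf(1)\rho(c)+O\left(\frac{h^2}n\right),\tag{2.11}$$

*where*

$$\phi(c)=\frac{c^2}2+c\int_{-1}^{-c}K(t)dt-\int_{-1}^ctK(t)dt-\int_{-c}^1\big((t+c)\Psi(c)-\alpha\big)k(t)dt,$$

$$\rho(c)=c-\int_{-1}^cK^2(t)dt+2\int_{-1}^{-c}K(t)dt-\int_{-c}^1\ell^2(t)dt-2\int_{-c}^1\ell(t)K(t)dt.$$

*If $f(1)\rho(c)>0$ and $f^{(1)}(1)\phi(c)\ne0$, the optimal bandwidth in the sense of Remark 2.1 is*

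$$h^*_{opt}=\left(\frac{f(1)\rho(c)}{4n\big(f^{(1)}(1)\phi(c)\big)^2}\right)^{1/3}.$$

*Proof.* Take $U_i=1-X_i$, so that $p(v)=f(1-v)$ and $b=f^{(1)}(1)$. Since $(x-X_i)/h=U_i/h-c$, the estimator has the form (2.2) with

$$w(u)=K(c-u)-\ell(u-c).$$

This function is square integrable on $[0,\infty[$ and vanishes for $u>1+c$.

Continuity of $k$ forces $k(1)=0$, so

$$\int_{-c}^1k^{(1)}(t)dt=-k(c),\qquad\int_{-c}^1(t+c)k^{(1)}(t)dt=-\int_{-c}^1k(t)dt.$$

In particular, (2.9) says that $\int_{-c}^1\ell(t)dt=\int_{-1}^{-c}K(t)dt$. These identities and (2.1) give

$$\begin{aligned}
m_0&=\int_{-1}^cK(t)dt-\int_{-c}^1\ell(t)dt=c,\\
m_1&=\int_{-1}^c(c-t)K(t)dt-\int_{-c}^1(t+c)\ell(t)dt=\frac{c^2}2+\phi(c),\\
R&=\int_{-1}^cK^2(t)dt-2\int_{-c}^1(1-K(t))\ell(t)dt+\int_{-c}^1\ell^2(t)dt=c-\rho(c).
\end{aligned}$$

Substitute these values in (2.3), (2.4) and (2.7). □

**Remark 2.2.** The value printed in [1] is $\Psi_0(c)=K(c)^{-1}\int_{-1}^{-c}K(t)dt$, and the same proof covers it. Let $\phi_0$ and $\rho_0$ be the constants above with $\Psi_0$ in place of $\Psi$. The integral of $\ell$ is now smaller by $\alpha k(c)$, so

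$$m_0=c+\alpha k(c),\qquad m_1=\frac{c^2}2+\phi_0(c),\qquad R=c-\rho_0(c)+2\alpha k(c).$$

With this coefficient, Lemma 2.1 gives

$$Bias(\breve F_n(x))=-h\alpha k(c)f(1)+h^2f^{(1)}(1)\phi_0(c)+o(h^2),$$

$$Var(\breve F_n(x))=\frac{F(x)(1-F(x))}n+\frac hnf(1)\big(2\alpha k(c)-\rho_0(c)\big)+O\left(\frac{h^2}n\right).$$

### 2.2. The estimator with reflected transformed data

The second estimator of [1] is

$$\hat F_n(x)=\frac1n\sum_{i=1}^n\left[K\left(\frac{x-g(X_i)}h\right)+K\left(\frac{x-2+g(X_i)}h\right)\right].\tag{2.12}$$

The transformation $g$ may depend on the fixed number $c$, and it satisfies:

- $H_1$: $g:[0,1]\to[0,1]$ is continuous and strictly increasing.
- $H_2$: $g(1)=1$, $g$ is differentiable near $1$ with $g^{(1)}(1)=1$, and $g^{(2)}(1)$ exists.

These are the conditions of [1], together with the existence of $g^{(2)}(1)$, which appears in the bias formula there. Assumption $A_3$ is not needed.

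**Theorem 2.2.** *Assume $A_1$, $A_2$, $H_1$ and $H_2$. At $x=1-ch$,*

$$Bias(\hat F_n(x))=h^2\Gamma(c)+o(h^2),\tag{2.13}$$

$$Var(\hat F_n(x))=\frac{F(x)(1-F(x))}n+\frac hnf(1)\Omega(c)+O\left(\frac{h^2}n\right),\tag{2.14}$$

*where*

$$\Gamma(c)=-\frac{c^2}2f^{(1)}(1)+\big(f^{(1)}(1)-g^{(2)}(1)f(1)\big)\left(2c^2+2c\int_{-1}^{-c}K(t)dt-\int_{-c}^c(t+c)K(t)dt\right),$$

$$\Omega(c)=-c+\int_{-1}^cK^2(t)dt+\int_{-1}^{-c}K(t)(K(t)-2)dt+2\int_{-c}^1K(t)K(-2c-t)dt.$$

*If $c>0$, $f(1)\ne0$ and $\Gamma(c)\ne0$, the optimal bandwidth in the sense of Remark 2.1 is*

$$h^{**}_{opt}=\left(\frac{-f(1)\Omega(c)}{4n\Gamma^2(c)}\right)^{1/3}.$$

*Proof.* Take $U_i=1-g(X_i)$. For small $v\ge0$, put $z=g^{-1}(1-v)=1-v+o(v)$. The function $P(U_i\le v)=1-F(z)$ has a bounded derivative near $0$, which is therefore the density of $U_i$ there:

$$p(v)=\frac{f(z)}{g^{(1)}(z)}=f(1)-bv+o(v),\qquad b=\left(\frac f{g^{(1)}}\right)^{(1)}(1)=f^{(1)}(1)-g^{(2)}(1)f(1).$$

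The arguments of $K$ in (2.12) are $U_i/h-c$ and $-U_i/h-c$. So the estimator has the form (2.2) with

$$w(u)=K(c-u)-K(-c-u),$$

which takes values in $[0,1]$ and vanishes for $u>1+c$. By (2.1),

$$\begin{aligned}
m_0&=\int_{-1}^cK(t)dt-\int_{-1}^{-c}K(t)dt=c,\\
m_1&=\int_{-1}^c(c-t)K(t)dt+\int_{-1}^{-c}(c+t)K(t)dt\\
&=2c^2+2c\int_{-1}^{-c}K(t)dt-\int_{-c}^c(t+c)K(t)dt,\\
R&=\int_{-1}^cK^2(t)dt+\int_{-1}^{-c}K^2(t)dt-2\int_{-c}^1(1-K(t))K(-2c-t)dt=c+\Omega(c).
\end{aligned}$$

For $m_1$ we wrote $c-t=2c-(t+c)$ on $[-c,c]$. For $R$ we used $\int_{-c}^1K(-2c-t)dt=\int_{-1}^{-c}K(t)dt$. Lemma 2.1 now gives (2.13) and (2.14).

If $c>0$, the continuous function $w$ has positive integral and vanishes at $2$, so it takes values strictly between $0$ and $1$. Hence $\Omega(c)=R-m_0=-\int_0^2w(u)(1-w(u))du<0$, and (2.7) applies. □

## 3. EXACT EXAMPLES

The following computations show that each correction listed in Section 1 is necessary, and that $A_3$ cannot simply be dropped.

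### 3.1. The first estimator

Let the data be uniform on $[0,1]$, let $k(t)=\frac34(1-t^2)$ on $[-1,1]$, and take $c=0$ and $h\le1$. Direct integration gives

$$E(F_n(1))=1-\frac{3h}{16},\qquad E(f_n(1))=\frac12,\qquad E(f_n^{(1)}(1))=-\frac3{4h}.$$

The term of order $1/h$ is missing from the expansion of $E(f_n^{(1)})$ in [1]. We obtain

$$Bias(\breve F_n(1))=h\left(\frac{\Psi(0)}2-\frac3{16}-\frac{3\alpha}4\right).$$

The printed coefficient $\Psi_0(0)=3/8$ leaves the bias $-3\alpha h/4$, where [1] asserts $o(h^2)$. The coefficient (2.9) is $3/8+3\alpha/2$, and it makes the bias zero.

In the same example, the variance printed in [1] is $h\rho(0)/n+o(h/n)$, which is impossible when $\rho(0)<0$. This happens for both coefficients. With (2.9), we have $\rho(0)=-R<0$, because $w(u)\to3\alpha/2$ as $u\uparrow1$. With $\Psi_0$, the constant $\rho_0(0)$ is a quadratic in $\alpha$ with leading coefficient $-3/4$, so it is negative for large $\alpha$.

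For the role of $A_3$, take instead the uniform kernel, for which $k^{(1)}=0$ almost everywhere. The coefficient that cancels the bias of order $h$ is then independent of $\alpha$, and so is the resulting estimator. The expression $\phi(c)$ still depends on $\alpha$. Thus (2.10) cannot hold for all $\alpha$ when $f^{(1)}(1)\ne0$.

### 3.2. The second estimator

Let $F(t)=t^2$ and $g(t)=t$ on $[0,1]$, let $k=\frac12$ on $[-1,1]$, and take $c=\frac12$ and $h\le\frac23$. Then $p(v)=2-2v$ on $[0,1]$. The function $w$ equals $\frac12$ on $[0,\frac12]$, equals $\frac34-\frac u2$ on $[\frac12,\frac32]$, and vanishes afterwards. Therefore

$$m_0=\frac12,\qquad m_1=\frac{13}{48},\qquad R=\frac5{24},$$

and, with no remainder,

$$Bias(\hat F_n(x))=\left(h-\frac{h^2}4\right)-\left(h-\frac{13h^2}{24}\right)=\frac{7h^2}{24}.$$

Theorem 2.2 gives $\Gamma(\frac12)=7/24$, while the formula printed in [1] gives $-41/24$.

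Here $\Omega(\frac12)=-7/24$, so $h^{**}_{opt}=(12/(7n))^{1/3}$. The bandwidth printed in [1] is $\big((f(1)\Omega(c))^4/(4n\Gamma(c))\big)^{1/3}$. It is negative with the printed $\Gamma$ and equals $(343/(3456n))^{1/3}$ with the corrected one, so it is not the minimizer in either case.

## 4. CONCLUSIONS

Near the endpoint, each estimator of Almi and Sayah is one minus an average of a compactly supported function $w$ of the rescaled distance to that endpoint. The identity $\int w=c$ removes the bias of order $h$, the integral $\int uw$ determines the bias of order $h^2$, and $\int w^2$ determines the variance. Under the assumptions of Section 2, evaluating these three integrals proves both theorems in their corrected form.
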